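# To cover a cloud or to transport it: Sharp cloud sizes for the score in denoising diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressiveness proofs for diffusion models replace the Gaussian expectation in the score by an average over one fixed cloud of $N$ points, reused at every position and time. Existing bounds on $N$ come from covering numbers, and they have been read as evidence that the Ornstein–Uhlenbeck (OU) score is simpler than the Föllmer drift. We ask how large the cloud really has to be. For a bounded region $K\subset\mathbb R^d$, let $\mathcal C(K)=\inf_r\{r^2+\ln\mathcal N(K,r)\}$, where $\mathcal N$ is the covering number. A Gaussian cloud reproduces the Föllmer drift within $\varepsilon$, on $K$ and at all times, with order $(\mathcal C(K)+\ln 2d)/\varepsilon^2$ points. For the OU score one adds $\ln(1+\sup_K|x|)$ to the numerator. Both counts are sharp whenever the numerator is at most $d^2$. In a wide range, optimizing the points saves at most a factor of order $\ln(1/\varepsilon)$. The main tool is a dimension-free Bessel inequality for the Wasserstein distance.

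## 1 Introduction

Write a target distribution on $\mathbb R^d$ as $\pi=f\gamma$, where $\gamma$ is the standard Gaussian measure. Two diffusions turn noise into $\pi$. Reversing pinned Brownian motion gives the Föllmer drift $\nabla\ln Q_tf$, where $Q_t$ is the heat semigroup. Reversing the OU process requires $\nabla\ln U_tf$, where $U_t$ is the OU semigroup.

Tzen and Raginsky (2019) showed that a small network for $f$ yields a small network for the first field. Reu, Vargas, Kerekes and Bronstein (2024) did the same for the second. Both proofs draw a Gaussian cloud, freeze it, and place one copy of the network for $f$ at each point. For uniform accuracy $\varepsilon$ on a ball of radius $R\ge1$ up to time $T\ge1$, Reu et al. use order $d^2RT(R^2+d)/\varepsilon^2$ points. They also compare entropy bounds for the two semigroups and conjecture that the OU score is easier to approximate.

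That comparison involves upper bounds only. We determine the quantity being bounded. The contributions are:

- Matching upper and lower bounds on the size of a Gaussian cloud, for both scores, on an arbitrary region and at all times (Theorem 3.1).
- A nearly matching lower bound for clouds designed with full knowledge of the target (Theorem 3.3).
- A transport inequality that limits how far one common shift can distort $N$ independent Gaussian vectors (Theorem 3.4), with a companion bound for vector-valued test functions (Proposition 3.7).

Monte Carlo representations of the drift also appear in Huang et al. (2021) and Cole and Lu (2024), with errors measured in mean square. For uniform errors, Lange et al. (2026) control stored Gaussian probes through pseudo-dimension. For general Lipschitz losses, uniform convergence needs order $d$ samples even on the unit ball (Feldman, 2016).

Our proof borrows two ideas. The first is to bound a supremum through the information in its maximizer, observed at several resolutions (Russo and Zou, 2016; Asadi et al., 2018; Zhou et al., 2022). Zadik (2026) uses the I-MMSE formula for Gaussian suprema. The second is that a Föllmer drift is a martingale, which sharpens the usual Wasserstein bound (Lehec, 2013; Mikulincer, 2021). The functional $\mathcal C(K)$ is familiar from universal coding, where it describes the capacity of the Gaussian channel with inputs in $K$ (Yang and Barron, 1999; Mourtada, 2023).

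## 2 Background – Semigroups, Scores and Clouds

We treat both semigroups in the form
$$P_tg(x)=\mathbb E\,g(\alpha_tx+\sigma_tG),\qquad G\sim\gamma .$$

| | $\alpha_t$ | $\sigma_t$ | times |
|---|---|---|---|
| heat, $P=Q$ | $1$ | $\sqrt t$ | $[0,1]$ |
| OU, $P=U$ | $e^{-t}$ | $\sqrt{1-e^{-2t}}$ | $[0,\infty)$ |

A *cloud* $z_1,\dots,z_N\in\mathbb R^d$ defines
$$\hat P_tg(x)=\frac1N\sum_{n=1}^N g(\alpha_tx+\sigma_tz_n).$$
The cloud is *Gaussian* if its points are independent with law $\gamma$. Note that $\nabla P_tf=\alpha_tP_t\nabla f$, and likewise for $\hat P_t$.

Fix a nonempty bounded set $K$ and put $R=\sup_{x\in K}|x|$. With suprema over $x\in K$ and all times, define
$$\Delta^0_P=\sup|\hat P_tf-P_tf|,\qquad \Delta^1_P=\sup|\nabla\hat P_tf-\nabla P_tf|,$$
$$\Delta^{\rm sc}_P=\sup|\nabla\ln\hat P_tf-\nabla\ln P_tf|.$$
The score differs from $\nabla\ln P_tf$ by a known linear term, so $\Delta_P^{\rm sc}$ is the score error.

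Let $\mathcal N(K,r)$ be the least number of Euclidean balls of radius $r$ that cover $K$. Set
$$\mathcal C(K)=\inf_{r>0}\{r^2+\ln\mathcal N(K,r)\},$$
$$\mathcal C_Q=\mathcal C(K)+\ln 2d,\qquad \mathcal C_U=\mathcal C_Q+\ln(1+R).$$
Throughout, $C$ and $\kappa$ denote large and small positive absolute constants, which may change between lines.

## 3 Cloud Size and Transport Results

We use the regularity hypothesis of Reu et al. (Assumption A.1): $f$ and $\nabla f$ are $L$-Lipschitz, and $f\ge c>0$.

**Theorem 3.1.** *Let $P\in\{Q,U\}$ and let the cloud be Gaussian.*

*(a) Every target satisfying Assumption A.1 has*
$$\mathbb E[\Delta^0_P+\Delta^1_P]\le CL\sqrt{\frac{\mathcal C_P}N},\qquad \mathbb E\Delta^{\rm sc}_P\le C\Big(\frac Lc+\frac{L^2}{c^2}\Big)\sqrt{\frac{\mathcal C_P}N}.$$

*(b) For every $d$, $K$ and $N$, some target with $L=1$ and $c=1/2$ has*
$$\mathbb E\Delta^{\rm sc}_P\ge\kappa\sqrt{\frac{\min\{\mathcal C_P,d^2,N\}}N}.$$

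**Remark 3.2.** When $\mathcal C_P\le d^2$ and $\varepsilon\le\kappa$, the worst-case size of a Gaussian cloud for these targets is therefore of order $\mathcal C_P/\varepsilon^2$. Since $\mathcal C_U\ge\mathcal C_Q$, the OU semigroup never saves more than a constant factor in this range.

The network constructions only need a good cloud to exist, so one might try to optimize its points. The gain is small.

**Theorem 3.3.** *Let $P\in\{Q,U\}$ and $0<\varepsilon\le\kappa$. Suppose that*
$$C\ln\frac{d(1+R)}\varepsilon\le\mathcal C(K)\le\varepsilon^2d^2 .$$
*There is a target with $L=1$ and $c=1/2$ for which every cloud with $\Delta^0_P\le\varepsilon$ has*
$$N\ge\frac{\kappa\,\mathcal C(K)}{\varepsilon^2\ln(1/\varepsilon)}.$$

Under this hypothesis $\mathcal C_P$ and $\mathcal C(K)$ have the same order.

### 3.1 Prior Work – Uniform Entropy

The earlier proofs use the Koltchinskii–Pollard entropy, which is a supremum over all laws of the cloud. Such arguments cannot give Theorem 3.1(a), because its analogue fails for points drawn uniformly from $\{\pm1\}^d$.

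To see this, choose $1/4$-separated points $x_S$ in the ball of radius $1/2$, one for each nonempty $S\subset\{1,\dots,d\}$. A volume bound shows that they exist. For each vertex $z$, put a fixed smooth bump of radius $1/8$ at $z+x_S$, with sign $\prod_{i\in S}z_i$. If $N<d$, linear algebra over $\mathbb F_2$ gives an $S$ whose sign is $+1$ on the whole cloud. At $x_S$ the cloud average is the height of the bump, while the true average is zero.

### 3.2 A Bessel Inequality for Transport

Let $X$ be the position at which a Gaussian cloud performs worst. It can depend on the cloud in a complicated way, but it shifts all the points by the same vector. The next theorem exploits this. Here $\mathcal W_2$ is the quadratic Wasserstein distance, $I$ is mutual information, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

**Theorem 3.4.** *Let $Z_1,\dots,Z_N$ be a Gaussian cloud. Let $X\in\mathbb R^d$ be square integrable, with arbitrary dependence on the cloud, and let $G\sim\gamma$ be independent of both. Then*
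$$\sum_{n=1}^N\mathcal W_2^2\big(\mathrm{Law}(X+Z_n),\mathrm{Law}(X+G)\big)\le40\,I(X;X+G)\le20\operatorname{Var}X .$$

Resampling $X$ gives only the bound $2N\operatorname{Var}X$. The constant $20$ cannot be lowered below $1$, as one sees by taking $X=\lambda N^{-1/2}\sum_nZ_n$ and letting $\lambda\to0$.

For the proof, put $Z=(Z_1,\dots,Z_N)$. Let $\xi=(X,V)$ be square integrable, where $V\in\mathbb R^p$ is an optional extra component that may also depend on $Z$. With an independent standard Brownian bridge $b$ in $\mathbb R^{Nd}$, define
$$W_t=tZ+b_t,\qquad m_t=\frac{Z-W_t}{1-t}.$$
Then $W$ is a Brownian motion ending at $Z$. Superscript $n$ denotes the $n$th block of $d$ coordinates. Let $Y_\tau$ be $\xi$ plus independent Gaussian noise of variance $1/\tau$ per coordinate, and set
$$J(t,\tau)=\mathbb E\big|\mathbb E[m_t\mid W_t,Y_\tau]\big|^2,\qquad \mathcal I=2I(\xi;Y_1).$$

The first lemma says that all resolutions share one information budget.

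**Lemma 3.5.** *For every nondecreasing $\tau:[0,1)\to[1,\infty)$,*
$$\int_0^1\frac{J(t,\tau(t))}{\tau(t)}\,dt\le\mathcal I\le\operatorname{Var}\xi .$$

Next we observe $X+W^n_t$, but only from time $1/2$ onwards. The unobserved first half of the path conceals $X$. With an independent Brownian motion $\beta'$ in $\mathbb R^p$, define for $1/2\le t<1$
$$S_t=\int_{1/2}^t\frac{V\,ds}{1-s}+\beta'_t-\beta'_{1/2},\qquad \mathcal G^n_t=\sigma\big(X+W^n_s,\ S_s:\ \tfrac12\le s\le t\big),$$
$$v^n_t=\mathbb E[m^n_t\mid\mathcal G^n_t],\qquad B^n_t=W^n_t-W^n_{1/2}-\int_{1/2}^tv^n_s\,ds.$$
Writing $A_n=X+W^n_{1/2}$ and $D_n=\int_{1/2}^1v^n_t\,dt$, we have
$$X+Z_n=A_n+B^n_1+D_n.\tag{1}$$

**Lemma 3.6.** *Each $B^n$ is a $\mathcal G^n$-Brownian motion on $[1/2,1]$, and*
$$\sum_n\mathbb E|D_n|^2\le12\,\mathcal I.$$

### 3.3 Score Estimation Results

The score involves the vector $\nabla f$. Treating its coordinates separately would cost a factor $\sqrt d$. We avoid this by letting $V$ record the direction of the error. Write
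$$\mathcal E_g(y,\sigma)=\frac1N\sum_ng(y+\sigma Z_n)-\mathbb E\,g(y+\sigma G).$$

**Proposition 3.7.** *Let $g:\mathbb R^d\to\mathbb R^p$ be $L$-Lipschitz. For all $a\in\mathbb R^d$, $r>0$ and $\sigma\ge0$,*
$$\mathbb E\sup_{|y-a|\le r}|\mathcal E_g(y,\sigma)|\le\frac{7(Lr+\|g\|_\infty)}{\sqrt N}.$$
*If $p=1$, the left side is also at most $L(9r+\sigma)/\sqrt N$.*

Appendix B proves Theorem 3.4, both lemmas and the proposition. Appendix C deduces Theorem 3.1(a).

For the lower bounds, proved in Appendix D, we find $e^{\kappa\mathcal C_P}$ pairs $(x,t)$ that can be told apart from a single sample $\alpha_tx+\sigma_tG$. One target can then set the cloud a different integration problem at each pair.

## 4 Examples

**Euclidean balls.** The bounds $(R/r)^d\le\mathcal N\le(1+2R/r)^d$, together with $\mathcal N=1$ at $r=R$, give $\mathcal C(K)\asymp d\ln(1+R^2/d)$. For $R\le e^d$, both semigroups therefore need Gaussian clouds of size
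$$N\asymp\frac{d\ln(1+R^2/d)+\ln 2d}{\varepsilon^2}.$$
This replaces $d^2RT(R^2+d)/\varepsilon^2$ as the number of network copies in Reu et al., and it holds with $T=\infty$. For $R\le\sqrt d$ it is of order $(R^2+\ln2d)/\varepsilon^2$, whereas a standard net argument gives at least $d/\varepsilon^2$. On the unit ball, the whole dependence on dimension comes from the time variable.

**Neighbourhoods of low-dimensional sets.** If $K$ lies within distance $r\ge1$ of a $k$-dimensional ball of radius $\rho$, then $\mathcal C(K)\le4r^2+k\ln(1+2\rho/r)$. The small-scale covering numbers of such a set can be exponential in $d$.

**A distant point.** For $K=\{x\}$ we have $\mathcal C_Q=\ln2d$ and $\mathcal C_U=\ln2d+\ln(1+|x|)$. If $|x|$ grows faster than every power of $d$, the OU score needs more points than the Föllmer drift by an unbounded factor.

## 5 Conclusion

The size of a Gaussian cloud is governed by one covering number at a critical scale, plus a logarithmic price for time. By this measure the OU semigroup has no advantage over the heat semigroup.

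These results concern the cloud construction. They do not bound arbitrary networks from below, and they do not contradict the training experiments of Reu et al. We leave open the logarithmic gap in Theorem 3.3, and whether optimized clouds must pay the $\ln d$ term.

## A Assumptions and Standard Tools

**Assumption A.1.** The density $f=d\pi/d\gamma$ is differentiable, $f$ and $\nabla f$ are $L$-Lipschitz, and $f\ge c>0$.

We use the following published results. The $\epsilon_n$ are independent random signs.

**(T1)** (Guo et al., 2005.) Let $A$ be square integrable, let $O$ be side information, and let $G$ be standard Gaussian and independent of both. Then
$$2I(A;A+G/\sqrt\tau\mid O)=\int_0^\tau\mathbb E\big|A-\mathbb E[A\mid A+G/\sqrt\theta,O]\big|^2d\theta.$$

**(T2)** (Talagrand, 1996.) If $\nu$ is the centred Gaussian with covariance $s\,\mathrm{Id}$, then $\mathcal W_2^2(\mu,\nu)\le2s\,\mathrm{KL}(\mu\|\nu)$.

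**(T3)** (Gaussian concentration.) If $\Phi_1,\dots,\Phi_M$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_j\Phi_j\le\max_j\mathbb E\Phi_j+\ell\sqrt{2\ln M}$.

**(T4)** (The vector Hoeffding inequality of Pinelis, 1994, with Dudley's bound; see Ledoux and Talagrand, 1991, Chapter 11.) Let $\theta$ range over a subset of a ball of radius $\rho\ge1$ in $\mathbb R^q$. Suppose Euclidean vectors $a_n(\theta)$ satisfy $\sum_n|a_n(\theta)-a_n(\theta')|^2\le\ell^2|\theta-\theta'|^2$. Then for $0<\delta\le1$,
$$\mathbb E\sup_{|\theta-\theta'|\le\delta}\Big|\sum_n\epsilon_n\big(a_n(\theta)-a_n(\theta')\big)\Big|\le C\ell\delta\sqrt{q\ln(3\rho/\delta)}.$$

**(T5)** (Sudakov minoration for signs; Talagrand, 2014.) If $w_1,\dots,w_M\in\mathbb R^N$ satisfy $\|w_j\|_\infty\le b$ and $|w_i-w_j|\ge a$ for $i\ne j$, then
$$\mathbb E\max_j\sum_n\epsilon_nw_{jn}\ge\kappa\min\{a\sqrt{\ln M},\,a^2/b\}.$$

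**(T6)** (Alon, 2009.) If a real $M\times M$ matrix is entrywise within $\delta$ of the identity, with $M^{-1/2}\le\delta<1/4$, then its rank is at least $\kappa\ln M/(\delta^2\ln(1/\delta))$.

## B Transport Results

Let $\mathcal F_t$ be generated by $\xi$, $Z$ and the paths of $W,\beta'$ up to time $t$. The Brownian bridge equation gives
$$dW_t=m_t\,dt+d\beta_t,\qquad dm_t=-\frac{d\beta_t}{1-t},\tag{2}$$
where $(\beta,\beta')$ is an $\mathcal F$-Brownian motion. In particular, $m$ is an $\mathcal F$-martingale on $[0,1)$. Also $\|m^n_t\|_{L^2}=\sqrt{d/(1-t)}$ is integrable in $t$, which justifies the uses of Fubini's theorem below.

### B.1 Proof of Lemma 3.5

Put $e(t,\tau)=\mathbb E|\xi-\mathbb E[\xi\mid W_t,Y_\tau]|^2$. A noisier Gaussian observation can be simulated from a cleaner one. So $e$ is nonincreasing in both arguments, and $J$ is nondecreasing in $\tau$. By (T1),
$$\mathcal I=\int_0^1e(0,\lambda)\,d\lambda\le\operatorname{Var}\xi.$$

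We compute $I(W_t;Y_\tau)$ in two ways. First, it equals $I(Z;W_t)-I(Z;W_t\mid Y_\tau)$. The vector $W_t/t$ observes $Z$ with precision $t/(1-t)$, whose derivative is $(1-t)^{-2}$. Since $\mathbb E[Z\mid W_t]=W_t$, the two mean-square errors in (T1) differ by $(1-t)^2J(t,\tau)$. Second, it equals $I(\xi;Y_\tau)-I(\xi;Y_\tau\mid W_t)$. Hence
$$2I(W_t;Y_\tau)=\int_0^tJ(s,\tau)\,ds=\int_0^\tau\big[e(0,\theta)-e(t,\theta)\big]d\theta.\tag{3}$$

Work on $[0,T]$ with $T<1$. Suppose first that $\tau(\cdot)$ is a step function, equal to $\tau_k$ on $(t_k,t_{k+1})$, and put $E_k=\int_0^1e(t_k,\lambda\tau_k)\,d\lambda$. By (3), the $k$th interval contributes
$$\int_0^1\big[e(t_k,\lambda\tau_k)-e(t_{k+1},\lambda\tau_k)\big]d\lambda\le E_k-E_{k+1},$$
where we take $\tau_{k+1}=\tau_k$ on the last interval. The sum is at most $E_0\le\mathcal I$.

In general, round $\tau(t)$ up to a power of $q>1$. This gives the bound $q\mathcal I$. Now let $q\downarrow1$ and $T\uparrow1$. ∎

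### B.2 Proof of Lemma 3.6

We have $\mathcal G^n_t\subset\mathcal F_t$. By (2), both $v^n$ and $B^n$ are $\mathcal G^n$-martingales. Lévy's characterization shows that $B^n$ is Brownian. The martingale property of $v^n$ gives
$$\mathbb E|D_n|^2=2\int_{1/2}^1(1-t)\,\mathbb E|v^n_t|^2\,dt.\tag{4}$$

Fix $t$, and set $t'=(1+t)/2$ and $\tau=2+1/(1-t')$. We show that $\mathcal G^n_t$ reveals no more than $(W_{t'},Y_\tau)$.

The bridge $\bar b_s=W^n_s-(s/t')W^n_{t'}$, $s\le t'$, is independent of $(\xi,Z,W_{t'})$. Let $\psi$ rise linearly from $0$ to $1$ on $[0,1/2]$, equal $1$ on $[1/2,t]$, and fall linearly to $0$ on $[t,t']$. Then $\int\dot\psi^2=\tau$.

The vector $\zeta=\tau^{-1}\int\dot\psi\,d\bar b$ has variance $1/\tau$ per coordinate, and its covariance with $\bar b_s$ is $\psi(s)/\tau$. It is therefore independent of $\bar b-\psi\zeta$. For $s\in[1/2,t]$,
$$X+W^n_s=(X+\zeta)+\frac s{t'}W^n_{t'}+\big(\bar b_s-\psi(s)\zeta\big).$$

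The process $S$ is handled in the same way. Put $\ell(s)=\int_{1/2}^s(1-u)^{-1}du$ and choose $t''>t$ with $\int_{1/2}^{t''}\dot\ell^2=\tau$. Let $\zeta'=\tau^{-1}\int_{1/2}^{t''}\dot\ell\,d\beta'$. For $s\le t$, $S_s$ equals $\ell(s)(V+\zeta')$ plus a function of $\beta'$ that is independent of $\zeta'$.

Thus the observations generating $\mathcal G^n_t$ are functions of $W_{t'}$, of $\xi+(\zeta,\zeta')$, and of noise independent of $(\xi,Z,W_{t'},\zeta,\zeta')$. Since $v^n_t=\mathbb E[m^n_{t'}\mid\mathcal G^n_t]$, Jensen's inequality gives
$$\mathbb E|v^n_t|^2\le\mathbb E\big|\mathbb E[m^n_{t'}\mid W_{t'},Y_\tau]\big|^2.$$
The right side depends only on the joint law, so the same $Y_\tau$ serves for every $n$. Summing gives $\sum_n\mathbb E|v^n_t|^2\le J(t',\tau)$.

As $t'\ge3/4$, we have $\tau\le3/(2(1-t'))$. By (4) and Lemma 3.5,
$$\sum_n\mathbb E|D_n|^2\le8\int_{3/4}^1(1-s)\,J\Big(s,\frac3{2(1-s)}\Big)ds\le12\,\mathcal I.\qquad∎$$

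### B.3 Proof of Theorem 3.4

Take $\xi=X$. Since $B^n_1$ is independent of $A_n$, the sum $A_n+B^n_1$ has the law of $Y_2+W^n_{1/2}$. Applying (T2) to $W^n_{1/2}$ conditionally on $Y_2$ gives
$$\mathcal W_2^2\big(\mathrm{Law}(A_n+B^n_1),\mathrm{Law}(X+G)\big)\le I(W^n_{1/2};Y_2).$$
The blocks $W^n_{1/2}$ are independent, so the right sides sum to at most $I(W_{1/2};Y_2)$. This is at most $\mathcal I$, by (3) and Lemma 3.5 with $\tau\equiv2$.

By (1), Lemma 3.6 and the triangle inequality, the sum in the theorem is at most $(\sqrt{12}+1)^2\mathcal I\le20\,\mathcal I$. ∎

### B.4 Proof of Proposition 3.7

The case $\sigma=0$ is trivial. Replacing $g$ by $g(a+\sigma\,\cdot)$ and $r$ by $r/\sigma$, we may take $a=0$ and $\sigma=1$. Write $\mathcal E(y)=\mathcal E_g(y,1)$.

*Scalar case.* Apply Theorem 3.4 to a measurable maximizer of $\pm\mathcal E$. This gives $\mathbb E\sup(\pm\mathcal E)\le\sqrt{20}\,Lr/\sqrt N$. The Gaussian Poincaré inequality gives $\mathbb E|\mathcal E(0)|\le L/\sqrt N$. Since $\mathbb E\mathcal E(0)=0$, the claim follows from
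$$\sup|\mathcal E|\le|\mathcal E(0)|+\sup\big(\mathcal E-\mathcal E(0)\big)+\sup\big(\mathcal E(0)-\mathcal E\big).$$

*Vector case.* Assume that $g$ is bounded. Let $X$ maximize $|\mathcal E|$, and let $V$ have length $r$ and point along $\mathcal E(X)$. Then $\mathcal I\le2r^2$, and
$$Nr\,\mathbb E\sup|\mathcal E|=\sum_n\mathbb E\langle V,g(X+Z_n)-Q_1g(X)\rangle.$$
We split each difference at $g(A_n+B^n_1)$ and at $Q_{1/2}g(A_n)$.

**First part.** By (1),
$$\mathbb E\langle V,g(X+Z_n)-g(A_n+B^n_1)\rangle\le Lr\|D_n\|_{L^2}.$$

**Second part.** Drop the index $n$. Let $H_t=\nabla Q_{1-t}g(A+B_t)$, a bounded $\mathcal G$-adapted $p\times d$ matrix. Itô's formula and isometry give
$$M:=g(A+B_1)-Q_{1/2}g(A)=\int_{1/2}^1H_t\,dB_t,\qquad \mathbb E\int_{1/2}^1\|H_t\|_{HS}^2\,dt\le\|g\|_\infty^2.$$
Put $\bar V_t=\mathbb E[V\mid\mathcal G_t]$. In the filtration $\mathcal F$, the vector $V$ is known at time zero and $dB=d\beta+(m-v)\,dt$. Therefore
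$$\mathbb E\langle V,M\rangle=\int_{1/2}^1\mathbb E\langle V,H_t(m_t-v_t)\rangle dt=\int_{1/2}^1\mathbb E\langle V-\bar V_t,H_tm_t\rangle dt.\tag{5}$$

The process $B'_t=S_t-\int_{1/2}^t\bar V_s(1-s)^{-1}ds$ is a $\mathcal G$-Brownian motion. So $M'_t=\int_{1/2}^tH_s^\top dB'_s$ is a $\mathcal G$-martingale with $\|M'_1\|_{L^2}\le\|g\|_\infty$.

In $\mathcal F$ we have $dB'=d\beta'+(V-\bar V_t)(1-t)^{-1}dt$, and $\beta'$ has no covariation with $m$. The product rule gives
$$\mathbb E\langle M'_1,v_t\rangle=\mathbb E\langle M'_t,m_t\rangle=\int_{1/2}^t\frac{\mathbb E\langle V-\bar V_s,H_sm_s\rangle}{1-s}\,ds.$$
Integrating over $t\in[1/2,1]$ and comparing with (5), we obtain
$$\mathbb E\langle V,M\rangle=\mathbb E\langle M'_1,D_n\rangle\le\|g\|_\infty\|D_n\|_{L^2}.$$

**Third part.** Write $Y_4=(\tilde X,\tilde V)$ and $\Gamma_t=\nabla Q_{3/4-t}g(\tilde X+W^n_t)$. Apply Itô's formula in $\mathcal F$ to $Q_{1-t}g(X+W_t^n)$, and then insert the independent noise in $Y_4$:
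$$\mathbb E\langle V,Q_{1/2}g(A_n)-Q_1g(X)\rangle=\int_0^{1/2}\mathbb E\big\langle\Gamma_t^\top\tilde V,\ \mathbb E[m^n_t\mid W_t,Y_4]\big\rangle dt.$$
We have $\nabla Q_sg(y)=s^{-1/2}\mathbb E[g(y+\sqrt sG)G^\top]$, and the coordinates of $G$ are orthonormal in $L^2$. Hence $\|\Gamma_t\|_{HS}^2\le4\|g\|_\infty^2$, and so
$$\mathbb E|\Gamma_t^\top\tilde V|^2\le L^2r^2+\|g\|_\infty^2.$$
By Cauchy–Schwarz and Lemma 3.5 with $\tau\equiv4$, the third parts sum to at most $(Lr+\|g\|_\infty)\sqrt{2N\mathcal I}$.

By Lemma 3.6, the first two parts sum to at most $(Lr+\|g\|_\infty)\sqrt{12N\mathcal I}$. Divide by $Nr$ and use $\sqrt{24}+2<7$. ∎

## C Covering Results

**Proof of Theorem 3.1(a).** Let $g$ be $f$ or $\nabla f$. Both are $L$-Lipschitz, and $\|\nabla f\|_\infty\le L$. Any supremum of $|\mathcal E_g(y,\sigma)|$ over pairs with $\sigma\le1$ is an $L/\sqrt N$-Lipschitz function of $Z$.

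*One cylinder.* Consider $\{|y-a|\le r\}\times[0,1]$ with $r\ge1$. First restrict $\sigma$ to multiples of $d^{-3/2}$. Proposition 3.7 and (T3) bound the expected supremum by $CL\sqrt{(r^2+\ln2d)/N}$.

To remove the restriction, use the parameter $\theta=(y,\sqrt d\,\sigma)$ and symmetrize. Given the cloud, (T4) applies to $a_n(\theta)=g(y+\sigma Z_n)/N$, with $\delta=1/d$ and
$$\ell^2=\frac{L^2}N\Big(1+\frac1{Nd}\sum_n|Z_n|^2\Big),\qquad\mathbb E\ell^2=\frac{2L^2}N.$$
The expected discretization error is thus at most
$$CL\sqrt{\frac{\ln\big(3d(r+\sqrt d)\big)}{dN}}\le\frac{CLr}{\sqrt N}.$$
So the same bound holds on the whole cylinder.

*The region $K$.* Choose $r$ with $r^2+\ln\mathcal N(K,r)\le\mathcal C(K)+1$, and a minimal cover with centres $a_i$. Then $|a_i|\le R+r$.

For $Q$, the points $\alpha_tx$ lie in the balls of this cover. For $U$, they lie in balls of radius $r+1$ around the points $\lambda a_i$, where $\lambda$ ranges over a grid of at most $R+r+2$ values in $[0,1]$. In either case, the squared radius and the logarithm of the number of cylinders are at most $C\mathcal C_P$. A second use of (T3) proves the first inequality.

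Finally, $\hat P_tf\ge c$ and $|\nabla\ln P_tf|\le L/c$. Hence $\Delta^{\rm sc}_P\le\Delta^1_P/c+L\Delta^0_P/c^2$. ∎

## D Lower Bounds

### D.1 Codes and test functions

A *code of size $M$ and error $\eta$* consists of pairs $(x_j,t_j)$ with $x_j\in K$, and differentiable functions $\chi_j:\mathbb R^d\to[0,1]$, for $j\le M$. Writing $\alpha_j=\alpha_{t_j}$, $\sigma_j=\sigma_{t_j}$ and $y_j=\alpha_jx_j$, we require:

- $\alpha_j,\sigma_j\ge1/2$;
- $\chi_i\chi_j=0$ for $i\ne j$, and $\chi_j(y)=0$ when $|y-y_j|\ge2\sqrt d$;
- $\chi_j$ and $\nabla\chi_j$ are $C$-Lipschitz;
- $\chi_j(y_j+\sigma_jG)=1$ with probability at least $1-\eta$.

**Lemma D.1.** *Let $\mathcal C$ be $\mathcal C(K)$ or $\mathcal C_P$, and suppose $\mathcal C\ge C$. There is a code with $\ln M\ge\kappa\mathcal C$ and $\eta\le e^{-\kappa\mathcal C}+2/d$. For $\mathcal C=\mathcal C(K)$ we may take all $\sigma_j=3/5$.*

*Proof.* The support condition can be imposed last. Multiply $\chi_j$ by a smooth function of $|y-y_j|^2/d$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. By Chebyshev's inequality, this adds at most $2/d$ to the error. Below, put $\chi_*(u)=(1-u^2)_+^2$.

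*Separated centres.* Suppose the $y_j$ are $\rho$-separated, with $\rho\ge4$ and $\ln M\le\rho^2/64$. Define
$$O_j=\Big\{y:\Big\langle y-y_j,\frac{y_i-y_j}{|y_i-y_j|}\Big\rangle\le\frac\rho4\ \text{ for all }i\ne j\Big\},\qquad\chi_j=\chi_*(\operatorname{dist}(\cdot,O_j)).$$
The squared distance to a convex set has a $2$-Lipschitz gradient, which gives the required regularity. Each $\chi_j$ is positive only in the open Voronoi cell of $y_j$. The error is at most $Me^{-\rho^2/32}\le e^{-\rho^2/64}$.

Take $r^2=\mathcal C(K)/2$. Then $\ln\mathcal N(K,r)\ge r^2$, so $K$ has an $r$-separated subset with at least $e^{r^2}$ points. Use $\sigma_j=3/5$, $\rho=r/2$, and $\lfloor e^{\rho^2/64}\rfloor$ of these points. This settles the claim for $\mathcal C(K)$, and also for $\mathcal C_P$ when $\mathcal C(K)\ge\mathcal C_P/2$. Assume from now on that $\mathcal C(K)<\mathcal C_P/2$.

*A long OU trajectory.* If $P=U$ and $R>d^{1/4}$, then $\mathcal C_P\le C\ln R$. Take $x\in K$ with $|x|\ge R/2$. As $\alpha$ ranges over $[3/5,4/5]$, the points $\alpha x$ include $\lfloor\sqrt R/10\rfloor$ that are $\sqrt R$-separated. Apply the previous construction to them.

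*Shells.* In the remaining cases $\mathcal C_P\le C\ln d$. Fix $x\in K$, and put $o=x$ for $Q$ and $o=0$ for $U$. Then $|\alpha_tx-o|\le d^{1/4}$ at all times. Take $x_j=x$ and
$$\sigma_j=\tfrac12+6jd^{-1/4},\qquad1\le j\le d^{1/4}/20.$$
Let $I_j$ be the interval of half-length $2d^{1/4}$ around $\sigma_j\sqrt d$, and set $\chi_j(y)=\chi_*(\operatorname{dist}(|y-o|,I_j))$. These functions are positive on disjoint shells of radius at least $\sqrt d/2$, so they have the required regularity. Since $\mathbb E(|G|-\sqrt d)^2\le2$, the error is at most $2/\sqrt d$. ∎

**Lemma D.2.** *Let $C/d\le\delta\le1/10$ and $\lambda_0=e^{-1}\sinh1$. There are at least $e^{\kappa\delta^2d^2}$ smooth functions $h_i:\mathbb R^d\to[-1,1]$ that do not depend on the first coordinate, whose gradients and Hessians have operator norm at most $C$ on $\{|z|\le4\sqrt d\}$, and which satisfy*
$$\mathbb E_\gamma h_i=0,\qquad|\mathbb E_\gamma h_ih_l-\lambda_0\mathbf 1_{i=l}|\le\delta.$$

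*Proof.* Let $u,u'$ be disjoint blocks of $k=\lfloor(d-1)/2\rfloor$ coordinates, excluding the first.

A $k\times k$ matrix with independent entries $\pm1/k$ has operator norm at most $C/\sqrt k$ with probability at least $1/2$. Its Frobenius inner product with a fixed such matrix exceeds $\delta/2$ in absolute value with probability at most $2e^{-\delta^2k^2/8}$. Greedy selection therefore gives at least $\frac14e^{\delta^2k^2/8}$ matrices $T_i$ with this norm bound and with $|\langle T_i,T_l\rangle|\le\delta/2$ for $i\ne l$.

Set $h_i=\sin\langle u,T_iu'\rangle$. The derivative bounds follow from the norm bound, and the mean is zero by symmetry. For $T=T_i\pm T_l$,
$$\mathbb E\cos\langle u,Tu'\rangle=\det(\mathrm{Id}+T^\top T)^{-1/2}=e^{-\|T\|_{HS}^2/2}+O(1/k).$$
Hence $\mathbb Eh_ih_l=e^{-1}\sinh\langle T_i,T_l\rangle+O(1/k)$. ∎

Now take a code, and functions $g_j$ that are bounded by $C$, together with their first two derivatives, on $\{|z|\le4\sqrt d\}$. Define
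$$F(y)=\sum_j\chi_j(y)\,g_j\Big(\frac{y-y_j}{\sigma_j}\Big),\qquad f=1+\kappa_0(F-\mathbb E_\gamma F).\tag{6}$$
At each point at most one summand has a nonzero value or gradient. So $|F|\le C$, and $F$ and $\nabla F$ are $C$-Lipschitz. For a small absolute constant $\kappa_0$, the function $f$ is a density ratio with $L=1$ and $1/2\le f\le3/2$.

### D.2 Proof of Theorem 3.1(b)

For a pair $(x_j,t_j)$, put
$$s_j=\frac{P_{t_j}\partial_1f(x_j)}{P_{t_j}f(x_j)},\qquad \phi_j(z)=\kappa_0^{-1}(\partial_1f-s_jf)(y_j+\sigma_jz).$$
Then $|s_j|\le C\kappa_0$, $|\phi_j|\le C$ and $\mathbb E_\gamma\phi_j=0$. Since $\alpha_j\ge1/2$ and $\hat P_tf\le3/2$, the first coordinate of the score error gives
$$\Delta^{\rm sc}_P\ge\frac{\kappa_0}3\max_j\Big|\frac1N\sum_n\phi_j(Z_n)\Big|.\tag{7}$$
Let $m=\min\{\mathcal C_P,d^2,N\}$.

*Large $m$.* Suppose $m$ exceeds a large absolute constant. Take $M=\lfloor e^{\kappa m}\rfloor$ elements of the code from Lemma D.1, and as many functions from Lemma D.2 with $\delta=1/10$. In (6), use $g_j(z)=\sigma_j\sin(z^{(1)})h_j(z)$, where $z^{(1)}$ is the first coordinate.

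Wherever $\chi_j=1$, all the cutoffs have zero gradient. Thus
$$\partial_1F(y_j+\sigma_jz)=\cos(z^{(1)})h_j(z)$$
outside a set of Gaussian measure $\eta$. Up to an additive constant, $\phi_j$ is therefore within $C(\sqrt\eta+\kappa_0)$ of $\cos(z^{(1)})h_j$ in $L^2(\gamma)$. Both functions are centred, so the constant can be dropped.

The squared distances between the functions $\cos(z^{(1)})h_j$ are at least $\lambda_0-2\delta>0.23$. For small $\kappa_0$ and large $m$, it follows that $\|\phi_i-\phi_j\|_{L^2(\gamma)}\ge1/3$ for $i\ne j$.

Since $\ln M\le\kappa N$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$,
$$\sum_n(\phi_i-\phi_j)^2(Z_n)\ge N/18\qquad\text{for all }i\ne j.$$
Symmetrization for centred functions and (T5) now give
$$\mathbb E\max_j\Big|\sum_n\phi_j(Z_n)\Big|\ge\frac12\mathbb E\max_j\Big|\sum_n\epsilon_n\phi_j(Z_n)\Big|\ge\kappa\sqrt{Nm}.$$
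Together with (7), this proves the claim.

*Bounded $m$.* Use one pair with $\sigma_1=3/5$. Take $F(y)=\sin(y^{(1)}-y_1^{(1)})$ and define $f$ as in (6). Inequality (7) still holds. The function $\phi_1$ is bounded and centred, and its variance is at least that of its even part, namely $\operatorname{Var}\cos(3G^{(1)}/5)>0$. Comparing the second and fourth moments of the sum gives $\mathbb E\Delta^{\rm sc}_P\ge\kappa/\sqrt N$. ∎

### D.3 Proof of Theorem 3.3

Take the code of Lemma D.1 with $\sigma_j=\sigma=3/5$. The hypothesis makes $\varepsilon d$ large and gives $\eta\le2\varepsilon$. From Lemma D.2 with $\delta=\varepsilon$, take $M'$ functions, where
$$\varepsilon^{-2}\le e^{\kappa\mathcal C(K)}\le M'\le M^{1/4}.$$

Give each $j$ an independent uniform label $(i_j,l_j)\in\{1,\dots,M'\}^2$, and use $g_j=h_{i_j}h_{l_j}$ in (6). For every choice of labels,
$$|\mathbb EF(y_j+\sigma G)-\lambda_0\mathbf 1_{i_j=l_j}|\le5\varepsilon.$$
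Say that a cloud *passes at $j$* if $N^{-1}\sum_nF(y_j+\sigma z_n)$ is within $C_1\varepsilon$ of $\lambda_0\mathbf 1_{i_j=l_j}$. For a large absolute constant $C_1$, any cloud with $\Delta^0_P\le\varepsilon$ passes at every $j$, even after each of its points is moved by $\varepsilon$.

*A fixed cloud.* Fix a cloud with
$$N\le N_0:=\frac{\kappa_1\mathcal C(K)}{\varepsilon^2\ln(1/\varepsilon)}\le d^2,$$
where $\kappa_1$ is a small absolute constant. Join $j$ to $j'\ne j$ if $\chi_{j'}(y_j+\sigma z_n)>0$ for some $n$. This graph does not depend on the labels and has at most $MN$ edges. By Turán's theorem, it has an independent set $\mathcal S$ of size at least $M/(2N+1)$.

Condition on the labels outside $\mathcal S$. For $j\in\mathcal S$ with label $(i,l)$, the cloud average is
$$b_j+\frac1N\sum_n\chi_j(y_j+\sigma z_n)\,h_i(z_n)h_l(z_n),$$
where $b_j$ is now fixed. As a matrix in $(i,l)$, this has rank at most $N+1$. If every label passed, dividing by $\lambda_0$ would contradict (T6), provided $\kappa_1$ is small.

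So the cloud fails at each $j\in\mathcal S$ with probability at least $(M')^{-2}\ge M^{-1/2}$, and these events are conditionally independent. It passes everywhere with probability at most $\exp(-\sqrt M/(3d^2))$.

*All clouds.* A point with $|z_n|\ge R_1:=4R+4\sqrt d$ contributes zero to every one of these averages. We may therefore assume that all points lie in the ball of radius $R_1$. An $\varepsilon$-net of this ball produces at most $d^2(3R_1/\varepsilon)^{d^3}$ clouds with $N\le N_0$.

The lower bound on $\mathcal C(K)$ makes $\sqrt M/(3d^2)$ larger than the logarithm of this count. Hence there is a choice of labels for which every net cloud fails somewhere. For the corresponding target, no cloud with $N\le N_0$ has $\Delta^0_P\le\varepsilon$. ∎
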